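\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cW}{\mathcal W}
\newcommand{\cG}{\mathcal G}
\newcommand{\en}{\mathfrak e}
\newcommand{\dd}{\mathsf d}
\newcommand{\La}{\Lambda}
\newcommand{\si}{\sigma}
\newcommand{\1}{\mathbf 1}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dv}{div}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{Poincar\'e inequality for coexisting phases\\ via a virial identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
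\maketitle

\begin{abstract}
We study a Ginzburg--Landau field on $\R^d$ with an ultraviolet cutoff and $q\geq2$ symmetric wells, exactly quadratic near their minima. For $d\geq5$ and low temperature, we prove that each of its $q$ coexisting pure phases satisfies the Poincar\'e inequality. No monotonicity is used. We deduce that for every $d\geq 5$ there is a translation-invariant, exponentially decaying many-body potential for Ising spins on $\Z^d$ with two distinct translation-invariant Gibbs measures, in each of which the Glauber dynamics has a spectral gap.
\end{abstract}

\section{Introduction}

For a Gibbs measure, the Poincar\'e inequality expresses exponential relaxation in $L^2$ of a local reversible dynamics. On $\Z^d$ and $\R^d$ it is usually derived from hypotheses that also exclude a phase transition. Examples are strong mixing \cite{SZ,MO} and the subcritical disagreement percolation of Chazottes, Redig and V\"ollering \cite{CRV}. Conversely, a spectral gap that is uniform over volumes and boundary conditions implies uniqueness \cite{SZ}. See \cite{GJ} for a recent version for repulsive gases.

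Much less is known inside one of several coexisting phases. The paper \cite{CRV} compares the Poincar\'e inequality with two weaker variance inequalities, and recalls that one of them holds in the low-temperature plus phase. This raises the question whether the Poincar\'e inequality itself can survive a phase transition.

Huse and Fisher \cite{HF} predicted that the answer depends on the dimension. A droplet of radius $R$ has probability $e^{-cR^{d-1}}$ and should live for a time $R^2$. Relaxation should therefore be stretched exponential for $d=2$ and exponential for $d>3$. Bodineau and Martinelli \cite{BM} showed that the gap of the planar Ising model with plus boundary condition vanishes at low temperature. On the basis of a one-droplet toy model, Zitt \cite{Z} suggested that the Poincar\'e inequality should not imply uniqueness.

A gap in the plus phase is known on trees \cite{MSW}, where droplets cost their volume. In Euclidean geometry, Ganguly and Gheissari \cite{GG} recently proved stretched exponential relaxation for the planar Ising model. Mixing within a phase and weak Poincar\'e inequalities are studied in \cite{GS,GaS}. These results do not give a spectral gap.

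Here we prove the Poincar\'e inequality at phase coexistence in two settings, both for $d\geq5$. Theorem \ref{main} concerns a continuum field with finite-range interaction and $q$ symmetric quadratic wells, at low temperature. Its proof uses no correlation inequality and no monotone coupling, so it covers Potts symmetry. Theorem \ref{ising} concerns Ising spins on $\Z^d$ and the spin-flip form of \cite{CRV}. It provides an exponentially decaying potential for which the Poincar\'e inequality holds while uniqueness, Gaussian concentration and the log-Sobolev inequality all fail. We know of no earlier short-range lattice example.

The proof starts from Derrick's observation \cite{De} that a droplet loses energy when it is contracted. At positive temperature this becomes an identity for a stress tensor of Irving--Kirkwood type \cite{IK}. We turn it into a monotonicity formula and an $\varepsilon$-regularity statement, in the manner of \cite{Al,St}. A triangle inequality borrowed from threshold dynamics \cite{EO} gives the exponent that we need.

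The main difficulty is that small thermal droplets carry stress throughout the bulk, so that a slight deficit of them could offset the tension of a large droplet. We exclude this by induction on scales. A region either has an excess of stress, or its disagreement with a pure phase dies out under a coupling of the dynamics. The Ising spins are then obtained as noisy readings of the field on a fine grid. That fine discretizations can preserve the Gibbs property is an idea from \cite{EKO}.

We do not settle the prediction of \cite{HF} for the nearest-neighbor Ising model, nor in dimensions three and four. Our lattice potential is specially constructed, and we do not show that it can be taken of finite range.

Section \ref{setting} describes the field and its pure phases. Section \ref{virial} derives a conditional Hardy inequality from the virial identity. Section \ref{poincare} removes the condition and proves the Poincar\'e inequality. Section \ref{lattice} treats Ising spins.

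\section{Setting}\label{setting}

\subsection{Configurations}

Fix $d\geq5$ and $q\geq2$. Let $G_R$ be the centered Gaussian density on $\R^d$ with covariance $R^2I$. Let $\chi:\R^d\to[0,1]$ be smooth and radial, equal to $1$ on $B(0,\frac12)$ and supported in $B(0,1)$. For an integer $\ell$, let $K$ be the probability density proportional to $G_{1/\sqrt2}(x)\chi(x/\ell)$, and put $J=K*K$.

A configuration $\xi$ is an $\R^{q-1}$-valued distribution on $\R^d$. The reference measure $P$ is white noise with variance $\beta^{-1}$, where $\beta\geq1$. The field itself is the smooth function
\[
\phi=K*\xi .
\]
The cubes of the grid $\ell\Z^d$ are called \emph{cells}. Two cells are neighbors if they touch or coincide. We write $\xi_Q$ for the restriction of $\xi$ to a cell $Q$.

\subsection{Functions}

A \emph{test function} is $g=f(\langle\xi,h_1\rangle,\dots,\langle\xi,h_k\rangle)$, where $h_i\in C_c^\infty$ and $f$ is bounded with all its derivatives. Its gradient is $Dg=\sum_i\partial_if\,h_i\in L^2$. Given a measure $\mu$ and $B\subset\R^d$, set
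\[
\cE_B(g)=\beta^{-1}\mu\Big(\int_B|Dg|^2\Big),\qquad \cE=\cE_{\R^d}.
\]
Inequalities for test functions are extended by closure without comment. When $\mu(g^2)=1$ we write $\nu=g^2\mu$.

\subsection{Markov random fields}

Let $\cW=\{e_1,\dots,e_q\}$ be unit vectors forming a regular simplex in $\R^{q-1}$. Let $\zeta$ be a random vector with a smooth radial density supported in $B(0,\delta_0)$, where $\delta_0\leq\frac1{16}$. Put
\[
U(v)=\E\max_a\, e_a\cdot(v+\zeta),\qquad V(v)=\tfrac12|v|^2-U(v)+\tfrac12,\qquad m=\nabla U(\phi).
\]
Then $V(v)=\frac12|v-e_a|^2$ for $|v-e_a|\leq\frac12$, and $V\geq\frac14\dist(\cdot,\cW)^2$ everywhere. The formal Hamiltonian is
\begin{equation}\label{ham}
H(\xi)=\int\big(\tfrac12|\xi|^2-U(\phi)+\tfrac12\big)=\int\Big(\tfrac12\big(K*|\xi|^2-|K*\xi|^2\big)+V(\phi)\Big).
\end{equation}
The first term on the right is the gradient energy, with an ultraviolet cutoff.

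A measure $\mu$ is \emph{Gibbs} if, for every cube $\La$, the conditional law of $\xi$ in $\La$ has density proportional to $\exp(\beta\int_{\dist(x,\La)\leq\ell}U(\phi))$ with respect to $P$. Thus $(\xi_Q)$ is a finite-range Markov random field on $\Z^d$.

We take $\ell$ large and $\delta_0$ small, depending only on $d$, as required by Lemma \ref{pos}. Until Section \ref{lattice}, \emph{constants $c,C$ do not depend on $\beta$}.

We need three properties of $U$. Each point $z$ of the simplex is the mean of a random vertex, and for $\nabla U(v)$ this is the vertex nearest to $v+\zeta$. If $e,e'$ are independent random vertices with means $z,z'$, then
\[
\dd(z,z'):=1-z\cdot z'=\tfrac q{q-1}\PP(e\neq e').
\]
So $\dd$ satisfies the triangle inequality, and
\begin{equation}\label{metric}
|z-z'|+\dist(z,\cW)\leq4\,\dd(z,z').
\end{equation}

Next, let $W(v)=v\cdot\nabla U-U+\frac12(1-|\nabla U|^2)$. With $e$ the vertex nearest to $v+\zeta$, we have $v\cdot\nabla U-U=-\E[(e-\E e)\cdot\zeta]$. Hence
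\begin{equation}\label{W}
\big|W-\tfrac12(1-|\nabla U|^2)\big|\leq2\delta_0(1-|\nabla U|^2),\qquad \nabla W=U''\,(v-\nabla U).
\end{equation}
The functions $W$ and $\nabla U$ are bounded with all their derivatives.

Finally, there is a constant $A$ such that, for all $a,v,v'$,
\begin{equation}\label{contr}
\frac{|\nabla U(v)-\nabla U(v')|^2}{|v-v'|^2}\leq\big(\tfrac18+A|\nabla U(v)-e_a|\big)\big(\tfrac18+A|\nabla U(v')-e_a|\big).
\end{equation}
Indeed, suppose both gradients are close to $e_a$. The set of points nearest to $e_a$ is convex, so $w+\zeta$ lies in it with probability close to one for every $w\in[v,v']$. Differentiating the density of $\zeta$ and using Cauchy--Schwarz gives $|U''(w)|\leq\frac18$. In the remaining case it suffices to take $A$ large.

\subsection{Langevin dynamics}

Let $\mu$ be Gibbs. Gaussian integration by parts gives
\begin{equation}\label{ibp}
\mu\big(\langle X,Df\rangle\big)=\mu\big(f\,[\beta\langle X,\xi-K*m\rangle-\tr DX]\big)
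\end{equation}
for smooth vector fields $X(\xi)$ supported in a bounded region. Take $f=g^2$ and $X=\langle\xi,h\rangle h$, with $h$ supported in $B$. Since $|m|\leq1$, Cauchy--Schwarz yields
\begin{equation}\label{mom}
\nu(\langle\xi,h\rangle^2)\leq C(\|h\|_1^2+\|h\|_2^2)(1+\cE_B(g)).
\end{equation}
In the same way, all moments of $\phi(x)$ under $\mu$ are bounded.

The Langevin dynamics in a cube $\La$ keeps $\xi$ fixed outside $\La$ and solves
\[
d\xi_s=(-\xi_s+K*m_s)\,ds+\sqrt{2/\beta}\,dB_s\qquad\text{in }\La,
\]
where $B$ is a cylindrical Brownian motion. This is a Lipschitz gradient perturbation of an Ornstein--Uhlenbeck process. It is reversible for $\mu$, and its semigroup $P_s$ has Dirichlet form $\cE_\La$ \cite{DZ}. In particular, if $\xi_0$ has law $\mu$, then
\begin{equation}\label{stat}
\E\big(g(\xi_0)-g(\xi_s)\big)^2\leq2s\,\cE_\La(g).
\end{equation}
We also use the Davies--Gaffney bound \cite{HR}. If $\|DZ\|_2\leq L$, and the values of $Z$ on two sets $F,F'$ differ by at least $1$, then
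\begin{equation}\label{DG}
\|\1_FP_s\1_{F'}\|_{L^2\to L^2}\leq e^{-1/(4sL^2)}.
\end{equation}

The next lemma is a version of Agmon's argument.

\begin{lemma}\label{agmon}
Let $Z$ be bounded, with $\|DZ\|_2\leq L\leq\delta$. If $\nu(Z)\leq\delta(1+\cE_B(g))$ for all normalized $g$, then
\[
\nu(Z\geq8\delta)\leq Ce^{-\delta/L}+2\cE_B(g).
\]
\end{lemma}

\begin{proof}
Let $f=g\exp((Z\wedge8\delta-8\delta)/L)$. Then $\cE_B(f)\leq2\cE_B(g)+2\mu(f^2)$, so $\mu(f^2(Z-3\delta))\leq2\delta\cE_B(g)$. The set $\{Z\geq8\delta\}$ contributes at least $\delta\nu(Z\geq8\delta)$ to the left side. The set $\{Z<3\delta\}$ contributes at least $-C\delta e^{-\delta/L}$.
\end{proof}

\subsection{Pure phases}

Let $P^a$ be the shift of $P$ by the constant $e_a$. For a cube $\La$ made of cells, put
\[
d\mu^a_\La\ \propto\ \exp\Big(\beta\int_\La(U(\phi)-e_a\cdot\phi)\Big)\,dP^a .
\]

\begin{proposition}\label{phases}
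For large $\beta$, the measures $\mu^a_\La$ converge as $\La\uparrow\R^d$, locally in total variation, to Gibbs measures $\mu^a$. These are $\ell\Z^d$-periodic and are permuted by the symmetries of the simplex. Moreover
\[
\mu^a(|\phi(x)-e_a|>\tfrac14)\leq e^{-c\beta},\qquad
|\Cov_{\mu^a}(f,f')|\leq C(|F|+|F'|)e^{-\dist(F,F')}
\]
whenever $f,f'$ are bounded by $1$ and depend on sets of cells $F,F'$.
\end{proposition}

\begin{proof}
We use the contour method for symmetric ground states; see \cite[Ch.~7]{FV} for the geometry of contours.

\medskip\noindent{\bf Step 1} (Contours).
Write $\|\xi_Q\|=\sup|K*\xi_Q|$. Call $Q$ \emph{$a$-quiet} if $\|(\xi-e_a)_Q\|\leq\delta_1$. Here $\delta_1\leq3^{-d}/4$ is so small that $a$ is unique. Call $Q$ \emph{$a$-correct} if all its neighbors are $a$-quiet. On such a cell $|\phi-e_a|\leq\frac14$, so $U(\phi)=e_a\cdot\phi$. A cell that is not correct for any $a$ is a \emph{defect}. A \emph{contour} is a connected component of the set of neighbors of defects.

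Each component of the complement of a contour $\Gamma$ has a well-defined label along $\Gamma$. Let $\hat\xi$ extend $\xi_\Gamma$ by the corresponding constants, and set
\[
F_\Gamma(\xi)=\int\big(U(K*\hat\xi)-1\big)+\tfrac12\vol(\Gamma).
\]
Since $U$ is linear on correct cells, the Gibbs weight factorizes exactly. A cell outside all contours contributes $z_0=P^a(Q\text{ is $a$-quiet})\geq\frac12$. A contour contributes the $P$-integral of $e^{\beta F_\Gamma}$ over the configurations that produce it.

Sum this integral over the interior labels and divide by $z_0^{|\Gamma|}$. By symmetry the result $w(\Gamma)$ does not depend on the exterior label. The contours therefore form a hard-core polymer gas with activities $w(\Gamma)$.

For $\mu^a_\La$ we set $\xi=e_a$ on cells with no neighbor in $\La$, since these cells do not interact. Contours that reach outside $\La$ are then external. In their weights $U$ is partly replaced by the smaller function $e_a\cdot v$, so the bound below applies to them too.

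\medskip\noindent{\bf Step 2} (Peierls bound).
Fix the defects and labels of $\Gamma$; there are at most $C^{|\Gamma|}$ choices. Put
\[
n_Q(\xi)=\delta_1\wedge\min_a\max_{Q'\text{ neighbor of }Q}\|(\xi-e_a)_{Q'}\|,
\]
which equals $\delta_1$ at a defect. For $h\in L^2(\Gamma)$, \eqref{ham} gives
\[
\tfrac12\|h\|_2^2-F_\Gamma(h)=H(\hat h)\geq\tfrac14\int\min_aK*|\hat h-e_a|^2\geq c_2\sum_Qn_Q(\hat h)^2 .
\]
For the last inequality, cover the neighbors of $Q$ by overlapping small balls. If the integral near $Q$ is small, then $\hat h$ is close in $L^2$ to the same well on all of them.

Let $f=F_\Gamma+c_2\sum_{Q\text{ defect}}n_Q^2$. The dual form of Talagrand's Gaussian transport inequality \cite{BG} states that
\[
\log P(e^{\beta f})\leq\beta\,P\Big(\sup_{h\in L^2}\big[f(\xi+h)-\tfrac12\|h\|_2^2\big]\Big).
\]
As $f(\xi+h)\leq f(h)+C\sum_{Q\in\Gamma}\|\xi_Q\|$, the right side is at most $C\sqrt\beta\,|\Gamma|$. There are at least $3^{-d}|\Gamma|$ defects. Hence $w(\Gamma)\leq e^{-c\beta|\Gamma|}$ for large $\beta$.

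\medskip\noindent{\bf Step 3} (Disagreement percolation).
A given family of polymers is present with probability at most $\prod w(\Gamma)$. The configuration on $F$ is a function of the polymers that meet or surround $F$, and of independent marks attached to them and to the cells of $F$. This gives the first estimate.

Now take two independent polymer gases, and connect incompatible polymers of their union. Exchanging the two gases on a connected component preserves their joint law, provided their activities agree there; this is the argument of \cite{vdB}. The components that meet or surround $F$ reach distance $s$ from $F$ with probability at most $C|F|e^{-2s}$. Taking equal volumes gives the covariance bound. Taking different volumes gives convergence and periodicity.
\end{proof}

We write $\cG$ for the set of all translates of $\mu^1,\dots,\mu^q$.

\section{The virial identity and related inequalities}\label{virial}

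\subsection{Virial identity}

Define the stress tensor
\begin{align*}
T(x)={}&\Big[W(\phi(x))-\beta^{-1}J(0)\Delta U(\phi(x))+\tfrac12\int J(y)|m(x+y)-m(x)|^2dy\Big]I\\
&+\tfrac14\int\!\!\int_0^1y\otimes\nabla J(y)\,\big|m(x+(1-s)y)-m(x-sy)\big|^2ds\,dy .
\end{align*}
It is bounded, local and invariant under the symmetries of the simplex. It vanishes where $\phi$ stays near one well. We write $M:T=\tr(MT)$.

\begin{lemma}\label{vir}
Let $u$ be a smooth vector field on $\R^d$ with compact support, and let $B$ contain the $\ell$-neighborhood of that support. Then
\[
\Big|\nu\Big(\int\nabla u:T\Big)\Big|\leq C\beta^{-1/2}(\|u\|_2+\|\nabla u\|_2)\,\cE_B(g)^{1/2}.
\]
\end{lemma}

\begin{proof}
Take $X=K*(u\cdot\nabla m)$. Moving the derivative off $m$ shows that $\|X\|_2\leq C(\|u\|_2+\|\nabla u\|_2)$. It also shows that $DX$ is a sum of products of two Hilbert--Schmidt operators. As $\nabla J(0)=0$,
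\[
\tr DX=J(0)\int u\cdot\nabla(\Delta U(\phi))=-J(0)\int\Delta U(\phi)\dv u.
\]
Next,
\[
\langle X,\xi-K*m\rangle=\int(u\cdot\nabla m)\cdot(\phi-m)+\int(u\cdot\nabla m)\cdot(m-J*m).
\]
By \eqref{W} the first integral is $-\int W(\phi)\dv u$. After an integration by parts and symmetrization, the second is
\[
-\iint\Big[\tfrac12\dv u(x)J(x-x')+\tfrac14(u(x)-u(x'))\cdot\nabla J(x-x')\Big]|m(x)-m(x')|^2 .
\]
Write $u(x)-u(x')$ as a line integral. The bracket in \eqref{ibp} becomes $-\beta\int\nabla u:T$. Now take $f=g^2$ and apply Cauchy--Schwarz.
\end{proof}

\subsection{Positivity of the stress}

Let $p$ be the average of $\mu^a(T(x))$ over a cell. It does not depend on $a$, and $|p|\leq Ce^{-c\beta}$. With $c_0=\frac1{20}$, define
\begin{gather*}
S_R=G_R*(T-p),\qquad s_R=\tr S_R,\qquad \bar m_R=G_R*m,\\
Y_R=(\dist(\bar m_R,\cW)-c_0)_+,\qquad \en(x)=\int_{|y|\leq1}\dd(m(x),m(x+y))\,dy .
\end{gather*}
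At any fixed point, the first four have gradient $D$ of $L^2$ norm at most $CR^{-5/2}$. For every $N$,
\begin{equation}\label{conc}
|\mu^a(S_R(x))|+\mu^a\big(|S_R(x)|>R^{-2}\text{ or }|\bar m_R(x)-e_a|>\tfrac{c_0}4\big)\leq C_NR^{-N}.
\end{equation}
The first term is the Gaussian average of a periodic function with mean zero. For the second, expand the centered moment of order $2k$. By Proposition \ref{phases}, terms in which some point is at distance at least $(\log R)^2$ from all the others are negligible. The remaining terms contribute at most $C_k(R^{-d}(\log R)^{2d})^k$, and Markov's inequality gives \eqref{conc}.

For a unit vector $n\in\R^d$ put
\[
\alpha=d-\tfrac{11}8,\qquad M_{R,n}=(1-2R^{-1/4})I-\alpha\,n\otimes n .
\]

\begin{lemma}\label{pos}
If $\ell$ is large and $\delta_0$ is small, depending on $d$, there is $\rho_0$ with the following property. For $R\geq\rho_0$, every configuration, and $M=I$ or $M=M_{R,n}$,
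\[
S_R:M\geq c\,G_R*\en-C(\beta^{-1}+e^{-R}).
\]
\end{lemma}

\begin{proof}
Let $w>0$ be integrable with $|\nabla\log w|\leq1/\rho$. Put
\[
\Theta_w(y)=\int w(x)\,\dd(m(x),m(x+y))\,dx,\qquad \theta_w=\int w\,\en=\int_{|y|\leq1}\Theta_w .
\]
The triangle inequality gives $\Theta_w(y+y')\leq\Theta_w(y)+e^{|y|/\rho}\Theta_w(y')$. Average over an intermediate point for small $y$, and cut a large $y$ into small steps. This yields
\begin{equation}\label{growth}
\Theta_w(y)\leq C_d(1+|y|)e^{|y|/\rho}\theta_w .
\end{equation}
Let $M=I-\alpha n\otimes n$ and $k_J=2(\tr M)J+(y\otimes\nabla J):M$, so that $\int k_J=\tr M$. Use \eqref{W} and the identity $2\dd(z,z')=|z-z'|^2+(1-|z|^2)+(1-|z'|^2)$. They give
\begin{equation}\label{kern}
\int w\,T:M\geq\tfrac12\int k_J\Theta_w-(C_d\delta_0+C/\rho)\theta_w-C\beta^{-1}\!\int w .
\end{equation}

We claim that $\int k_J\Theta_w\geq c_d\theta_w$ for large $\rho$. Since $k_J$ has compact support, it suffices to consider a local weak-$*$ limit $\Theta$ of $\Theta_w/\theta_w$, along any sequence of weights and configurations with $\rho\to\infty$. Such a limit satisfies
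\[
0\leq\Theta\leq C_d(1+|y|),\qquad\int_{|y|\leq1}\Theta=1,\qquad\Theta(2y)\leq2\Theta(y)\ \text{ a.e.}
\]
Moreover $\iint h(x)h(x')\Theta(x-x')\leq0$ whenever $\int h=0$. For compactly supported $h$ this follows by expanding $\int w(z)|\int h(x)m(z+x)dx|^2dz\geq0$. It extends to Schwartz functions by approximation.

Let $F(t)=\int G_{\sqrt t}\,\Theta$. The choice $h=\Delta G_{\sqrt{t/2}}$ shows that $F$ is concave. The choice $h=\partial_nG_{1/\sqrt2}$ shows that $\int\partial_n^2G_1\,\Theta\geq0$. Also $F(1)\leq2F(\frac14)$. Therefore
\[
\int\Delta G_1\,\Theta=2F'(1)\leq\tfrac83\big(F(1)-F(\tfrac14)\big)\leq\tfrac43F(1).
\]
A direct computation gives $k_{G_1}=(d-\alpha)G_1-\Delta G_1+\alpha\partial_n^2G_1$. Hence $\int k_{G_1}\Theta\geq F(1)/24$, which is bounded below in terms of $d$. Since $\int(1+|y|)|k_J-k_{G_1}|\to0$ as $\ell\to\infty$, the claim follows.

For small $\delta_0$ and a fixed large $\rho$, \eqref{kern} now gives $\int wT:M\geq c\theta_w-C\beta^{-1}\int w$. Averaging over $n$ gives the same for $I$. By \eqref{growth}, $|\int wT|\leq C(\theta_w+\beta^{-1}\int w)$, so it also holds for $M_{R,n}$ when $R$ is large. Finally take $w=G_R$ on $|x|\leq R^2/\rho$, continued outwards with logarithmic slope $-1/\rho$. Then $\|w-G_R\|_1\leq e^{-R}$ for large $R$.
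\end{proof}

Let $\tilde m$ be a mollification of $m$ at scale one. By \eqref{metric}, $|\nabla\tilde m|+|\tilde m-m|+\dist(m,\cW)\leq C\en$. We use the $L^1$ Poincar\'e inequality for the Gaussian measure, $\int G_R|f-\int G_Rf|\leq CR\int G_R|\nabla f|$. It gives
\begin{equation}\label{L1}
\int G_R(z-x)|m(z)-\bar m_R(x)|\,dz+\dist(\bar m_R(x),\cW)\leq CR\,(G_R*\en)(x).
\end{equation}

\subsection{Two inequalities at scale $R$}

Consider the following statements, required for all $\mu\in\cG$, all normalized $g$, and all $x$ and $n$:
\begin{align}
\nu(S_R(x):M_{R,n})&\geq-\delta\,\big(1+\cE_{B(x,R^2)}(g)\big),\label{A}\\
\nu(Y_R(x))&\leq R^{5/4}\Big[\nu(s_R(x))+\delta\,\big(1+\cE_{B(x,R^2)}(g)\big)\Big].\label{B}
\end{align}
Since $Y_R\geq0$, \eqref{B} contains a lower bound on $\nu(s_R(x))$.

Increase $\rho_0$ if necessary. By Lemma \ref{pos} and \eqref{L1}, both statements hold for every $R\geq\rho_0$ with $\delta=C_1(\beta^{-1}+e^{-R})$. We call $R$ a \emph{good scale} if they hold with $\delta=R^{-2}$. At a good scale they hold with
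\[
\delta_R=R^{-2}\wedge C_1(\beta^{-1}+e^{-R}).
\]
We may assume that $2C_1e^{-R}\leq R^{-2}$ for $R\geq\rho_0$. Then, for any fixed $R_0$, all scales in $[\rho_0,R_0]$ are good once $\beta$ is large.

\subsection{Hardy inequality}

Fix $c_1\leq\frac14$ such that $\|G_r(\cdot-x)-G_{r'}(\cdot-y)\|_1\leq c_0$ whenever $|x-y|\leq c_1r$ and $(1-c_1)r\leq r'\leq r$. Put
\[
\Omega^a_r(x)=\{s_r(x)\leq r^{-3/2},\ |\bar m_r(x)-e_a|\leq2c_0\}.
\]

\begin{proposition}\label{hardy}
For each $\varepsilon>0$ there are $r_1,\beta_1$ with the following property. Suppose $\beta\geq\beta_1$, $r\geq r_1$, and all scales in $[\rho_0,r]$ are good. Then, for all $\mu\in\cG$, all $a$, and $|y-x|\leq c_1r$,
\[
\nu\big(|m(y)-e_a|\,\1_{\Omega^a_r(x)}\big)\leq\varepsilon\big(1+\cE_{B(x,2r^2)}(g)\big).
\]
\end{proposition}

\begin{proof}
Take $y=0$. Write $\Upsilon=1+\cE_{B(x,2r^2)}(g)$, $\psi(R)=\nu(s_R(0))$ and $r'=(1-c_1)r$. When we integrate \eqref{A} or \eqref{B} against a Gaussian of width at most $R$, we use boundedness beyond distance $R^2/2$. This costs $Ce^{-R}$.

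\medskip\noindent{\bf Step 1} (Monotonicity formula).
Apply Lemma \ref{vir} to $u(z)=zG_R(z)$, cut off at distance $R^2/2$. Here $\|u\|_2\leq CR^{1-d/2}\leq CR^{-3/2}$ and $\int\nabla u=0$. Thus
\[
\Big|\psi(R)-R^{-2}\nu\Big(\int G_R\,z\otimes z:(T-p)\Big)\Big|\leq C(\beta^{-1/2}R^{-3/2}+e^{-R})\Upsilon .
\]
Also $R\partial_RG_R=(|z|^2/R^2-d)G_R$. Up to an error of the same order, therefore,
\[
R\psi'+(d-\alpha)\psi=R^{-2}\nu\Big(\int G_R\,\Pi(z):(T-p)\Big),\qquad\Pi(z)=|z|^2I-\alpha z\otimes z .
\]
Let $\lambda^2=\frac1{56}$ and $\hat R^2=(1-\lambda^2)R^2$. Gaussian conditioning gives
\[
(G_{\hat R}\Pi)*G_{\lambda R}=G_R\big[(1-\lambda^2)^2\Pi+\lambda^2(1-\lambda^2)R^2(d-\alpha)I\big].
\]
Each $\Pi(z)$ is a positive combination of $I$ and some $M_{\lambda R,n}$. We can therefore use \eqref{A} and \eqref{B} at scale $\lambda R$. Since $(d-\alpha)/(1-\lambda^2)=\frac75$, we obtain
\begin{equation}\label{mono}
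R\psi'+\tfrac75\psi\geq-C\big(\delta_{\lambda R}+\beta^{-1/2}R^{-3/2}+e^{-R}\big)\Upsilon,\qquad\rho_0/\lambda\leq R\leq r'.
\end{equation}

For large $C$, the function $CG_r(\cdot-x)-G_{r'}$ is a positive mixture of translates of $G_{r/2}$. So \eqref{B} gives $\psi(r')\leq C\nu(s_r(x))+Cr^{-2}\Upsilon$. Fix $\rho\geq\rho_0/\lambda$ and integrate \eqref{mono}. For $\rho\leq R\leq r'$ we get
\[
R^{7/5}\psi(R)\leq C\Xi,\qquad\Xi=r^{7/5}\nu(s_r(x)_+)+(\eta+r^{-3/5})\Upsilon,
\]
where
\[
\eta=\beta^{-1}+e^{-\rho}+\int_\rho^\infty R^{2/5}\big(\delta_{\lambda R}+\beta^{-1/2}R^{-3/2}+e^{-R}\big)dR .
\]
By dominated convergence, $\limsup_{\beta\to\infty}\eta\leq Ce^{-\lambda\rho/2}$.

\medskip\noindent{\bf Step 2} (Identification of the well).
Lemma \ref{pos} and \eqref{B} now give, since $\frac54<\frac75$,
\[
\nu\big((G_\rho*\en)(0)\big)+\int_\rho^{r'}\nu(Y_R(0))\frac{dR}R\leq C\Xi .
\]
Let $F=\{|\bar m_r(x)-e_a|\leq3c_0\}$. On $F$ we have $|\bar m_{r'}(0)-e_a|\leq4c_0$. The map $\log R\mapsto\bar m_R(0)$ is uniformly Lipschitz. So either $\int_\rho^{r'}Y_R(0)\,dR/R\geq c$, or $|\bar m_\rho(0)-e_a|\leq6c_0$. In the second case $e_a$ is the well nearest to $\bar m_\rho(0)$, and \eqref{L1} applies. Hence
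\[
\nu\Big(\1_F\int_{B(0,1)}|m-e_a|\Big)\leq C\rho^{d+1}\Xi .
\]
By \eqref{mom}, $\nu(|m(z)-m(0)|)\leq C|z|\Upsilon$ for $|z|\leq1$. Averaging over $|z|\leq\tau\leq1$ gives
\begin{equation}\label{preh}
\nu(\1_F|m(0)-e_a|)\leq C\tau^{-d}\rho^{d+1}\Xi+C\tau\Upsilon .
\end{equation}

\medskip\noindent{\bf Step 3} (Localization).
Take a cutoff function of $(s_r(x),\bar m_r(x))$ that equals $1$ on $\Omega^a_r(x)$ and vanishes outside $F\cap\{s_r(x)\leq2r^{-3/2}\}$. Its gradient can be taken of norm at most $C/r$. Apply the homogeneous form of \eqref{preh} to $g$ times this cutoff. The quantity to be estimated is at most
\[
C\big(\tau^{-d}\rho^{d+1}(r^{-1/10}+\eta)+\tau\big)\Upsilon .
\]
Choose first $\tau$, then $\rho$, and finally $\beta_1$ and $r_1$.
\end{proof}

\section{Poincar\'e inequality in the pure phases}\label{poincare}

\begin{theorem}\label{main}
Let $d\geq5$ and $q\geq2$. Let $\ell$ be large and $\delta_0$ small, depending on $d$. For all sufficiently large $\beta$, the Gibbs measures $\mu^1,\dots,\mu^q$ of \eqref{ham} are distinct and translation invariant, and
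\[
\Var_{\mu^a}(f)\leq4\,\cE(f)
\]
for every $a$ and every test function $f$.
\end{theorem}

\begin{proof}
Steps 1 to 3 show that every scale is good. In them we assume that $r$ is large and that all scales in $[\rho_0,r]$ are good. We may take $g\geq0$.

\medskip\noindent{\bf Step 1} (Decay of disagreements).
Let $1\leq t\leq r$, and let $\La=\La(x)$ be the cube of side $12r^2$ centered at $x$. Let $\mathcal N$ be the set of points of $x+(c_1r/d)\Z^d$ in $B(x,3rt)$, so that $|\mathcal N|\leq Ct^d$. Put $\Omega^a=\bigcap_{x'\in\mathcal N}\Omega^a_r(x')$.

Run two copies $\xi,\xi'$ of the dynamics in $\La$ with the same noise. Their initial states are independent, with laws $\mu,\mu'\in\cG$. Write $g_s=g(\xi_s)$. Let $A'=\sup|U''|$. Let $\mathcal A$ be the event that, during $[0,t]$, the pair spends time at most $(\log2)/A'$ outside $\Omega^a\times\Omega^a$. We claim that, if $\cE_\La(g)\leq1$,
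\begin{equation}\label{couple}
\E\big[(g_0^2\wedge g_0g_t)\,\1_{\mathcal A}\,|\phi_t(y)-\phi'_t(y)|\big]\leq Ce^{-t/2},\qquad y\in B(x,rt).
\end{equation}

For $y\in B'=B(x,2rt)$ put $h_y=\frac18+A|m(y)-e_a|\1_{\Omega^a}$. Proposition \ref{hardy} and the spectral theorem give, on both $L^2(\mu)$ and $L^2(\mu')$,
\[
\|h_y^{1/2}P_sh_{y'}^{1/2}\|\leq\sup_y\|h_y^{1/2}P_{s/2}\|^2\leq\omega(s):=\tfrac18+A\min\{2,\varepsilon(1+s^{-1})\}.
\]
We fix $\varepsilon$, once and for all, so that $\int_0^\infty e^{-s/2}\omega(s)ds\leq\frac13$.

On $B'$ we have $\partial_s(\phi-\phi')=-(\phi-\phi')+J*(m-m')$. Put $z_s=|\phi_s-\phi'_s|\1_{B'}$ and $k_s(y)=(h_y(\xi_s)h_y(\xi'_s))^{1/2}\1_{B'}(y)$. When the pair is in $\Omega^a\times\Omega^a$, \eqref{contr} gives $|m-m'|\leq k_sz_s$ on $B'$. At other times $|m-m'|\leq A'z_s$ there. Outside $B'$ we use $|m-m'|\leq2$.

Iterate the resulting linear inequality. The source outside $B'$ needs at least $rt/2\ell$ convolutions to reach $B(x,rt)$. It contributes at most $2\sum_{j\geq rt/2\ell}(Ct)^j/j!\leq e^{-t}$. On $\mathcal A$, propagation during the exceptional times of any interval is dominated by the convolution operator $O=\exp((\log2)J)$, which has mass $2$. So, on $\mathcal A$ and in $B(x,rt)$,
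\begin{equation}\label{dyson}
z_t\leq e^{-t}+e^{-t}\sum_{j\geq0}\int_{0<s_1<\dots<s_j<t}OJk_{s_j}\cdots OJk_{s_1}Oz_0 .
\end{equation}

For fixed points $y_i$ and times $s_i$, Cauchy--Schwarz gives
\begin{multline*}
\E\Big[(g_0^2\wedge g_0g_t)z_0(y_0)\prod_ik_{s_i}(y_i)\Big]^2\\
\leq\E\Big[g_0g_t\prod_ih_{y_i}(\xi_{s_i})\Big]\;\E\Big[g_0^2z_0(y_0)^2\prod_ih_{y_i}(\xi'_{s_i})\Big].
\end{multline*}
By the Markov property, each factor is at most $C\prod_{i<j}\omega(s_{i+1}-s_i)$. For the second factor we also use \eqref{mom}, the moment bounds under $\mu'$, and the independence of the process $\xi'$ from $\xi_0$. The $j$th term of \eqref{dyson} therefore contributes at most $Ce^{-t/2}(2/3)^j$. This proves \eqref{couple}.

\medskip\noindent{\bf Step 2} (Comparison with a pure phase).
Now take
\[
t=(\log r)^2,\qquad N=32d,\qquad\epsilon(x)=r^{-N}+(1\wedge\cE_{\La(x)}(g))^{1/2}.
\]
We write $\lesssim$ for an inequality up to a factor $t^C$. Let $\pi(x)$ be the $\nu$-probability that none of the events $\Omega^a$ occurs. Let $\delta'=C_2r^{-2}$ with $C_2$ large, and put $b(x)=\nu((s_r(x)-\delta')_+)$. We prove that, for $M=I$ and $M=M_{r,n}$,
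\begin{gather}
\nu\big((S_r(x):M-\delta')_+\big)-\nu(S_r(x):M)\lesssim r^{-2}\pi(x)+\epsilon(x),\label{pay}\\
\nu\big(\dist(\bar m_r(x),\cW)>c_0/2\big)\lesssim\pi(x)+\epsilon(x),\label{well}\\
\pi(x)\lesssim r^{3/2}\sum_{x'\in\mathcal N}b(x')+\epsilon(x).\label{pi}
\end{gather}
These are trivial if $\cE_\La(g)>1$, so assume the contrary.

Start $\xi$ from $\nu$, which amounts to weighting the path measure by $g_0^2$. By \eqref{stat}, the law of $\xi_s$ is within $C\sqrt t\,\epsilon$ of $\nu$ in total variation for $s\leq t$. At the same cost we may replace the weight $g_0^2$ by $g_0g_s$ or by $g_0^2\wedge g_0g_s$.

Let $e_a$ be the well nearest to $\bar m_r(x)$ at time $0$, and start $\xi'$ from a fresh sample of $\mu^a$. Given $\xi_0$, the law of $\xi'_s$ is $\mu^a$. By \eqref{conc}, it lies outside $\Omega^a$ with probability $\lesssim\epsilon$. Apply \eqref{DG} to a component of $\bar m_r(x)$. It shows that the probability that $\xi_0\in\Omega^a$ and $\xi_s\in\Omega^{a'}$ for some $a'\neq a$ is also $\lesssim\epsilon$. Markov's inequality for the exceptional time now gives $\PP(\mathcal A^c)\lesssim\pi+\epsilon$.

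Let $\mathcal C$ be the event that, at time $t$, the values of $(S_r(x),\bar m_r(x))$ in the two copies differ by at most $r^{-N}$. Both $T$ and $m$ are Lipschitz in $\phi$. Both $e^{-t/2}$ and the mass of $G_r$ outside $B(0,rt/2)$ are smaller than every power of $r$. Summing \eqref{couple} over $a$, we obtain
\[
\PP(\mathcal C^c)\lesssim\pi+\epsilon .
\]
Together with \eqref{conc}, this proves \eqref{well}.

Let $X,X'$ be the values of $S_r(x):M$ in the two copies at time $t$. Since $r$ is good, Lemma \ref{agmon} gives $\PP(X<-\delta')\lesssim\epsilon$. By \eqref{conc}, $|\E X'|+\PP(|X'|>\delta'/2)\lesssim\epsilon$. Outside these two exceptional events,
\[
X-X'\geq(X-\delta')_+-2\delta'\1_{\mathcal C^c}-Cr^{-N}.
\]
As $X$ and $X'$ are bounded, taking expectations proves \eqref{pay}.

For \eqref{pi}, suppose that every $x'\in\mathcal N$ has $s_r(x')\leq r^{-3/2}$ and $Y_r(x')\leq c_0$. Adjacent grid points then select the same well, so some $\Omega^a$ occurs. We have $\nu(s_r(x')>r^{-3/2})\leq2r^{3/2}b(x')$. If $s_r(x')\leq r^{-3/2}$ and $Y_r(x')>c_0$, then $Z=Y_r(x')-r^{5/4}s_r(x')$ exceeds $c_0/2$. By \eqref{B}, Lemma \ref{agmon} applies to $Z$ with $\delta=r^{-3/4}$ and $L=Cr^{-5/4}$. So this event has probability $\lesssim\epsilon$, and \eqref{pi} follows.

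\medskip\noindent{\bf Step 3} (From scale $r$ to scale $R=r^{8d}$).
We prove \eqref{A} and \eqref{B} at the origin. Let $[\,\cdot\,]$ denote the average over $x$ with density $G_{\sqrt{R^2-r^2}}$. Then $[S_r]=S_R(0)$ and $[\bar m_r]=\bar m_R(0)$. Put $\Upsilon=1+\cE_{B(0,R^2)}(g)$.

The region $|x|>R^{3/2}$ is negligible. Each point belongs to $\La(x)$ for a set of $x$ of volume $Cr^{2d}$. So Jensen's inequality gives
\[
[\epsilon]\leq C\big(R^{-4}+r^dR^{-d/2}\big)\Upsilon\leq CR^{-19/8}\Upsilon .
\]
On $|x|\leq R^{3/2}$, a shift by at most $3rt$ increases the density by at most a factor $2$. Hence \eqref{pi} gives $[\pi]\lesssim r^{3/2}[b]+[\epsilon]$. Averaging \eqref{pay} with $M=I$, we find
\[
[b]-\nu(s_R(0))\lesssim r^{-1/2}[b]+[\epsilon].
\]
The first term on the right can be absorbed on the left. For large $r$ this yields
\[
[b]+[\epsilon]\leq2\Sigma,\qquad[\pi]\lesssim r^{3/2}\Sigma,\qquad\text{where }\Sigma=\nu(s_R(0))+R^{-9/4}\Upsilon .
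\]

Write $M_{R,n}=M_{r,n}+\gamma I$, where $r^{-1/4}\leq\gamma\leq1$. Averaging \eqref{pay} with $M=M_{r,n}$ gives
\[
\nu(S_R(0):M_{r,n})\geq-t^C(r^{-1/2}\Sigma+[\epsilon])\geq-\gamma\Sigma-R^{-9/4}\Upsilon .
\]
Therefore $\nu(S_R(0):M_{R,n})\geq-2R^{-9/4}\Upsilon$, which implies \eqref{A} with $\delta=R^{-2}$.

For \eqref{B}, take a smooth map $\Psi$ with $|\Psi(v)-v|\leq c_0$ everywhere and $\Psi(v)=e_a$ for $|v-e_a|\leq c_0/2$. Apply the Gaussian $L^1$ Poincar\'e inequality to $x\mapsto\Psi(\bar m_r(x))$. Since $|\nabla\bar m_r|\leq C/r$,
\[
Y_R(0)\leq\dist([\Psi(\bar m_r)],\cW)\leq C\frac Rr\,\big[\1\{\dist(\bar m_r,\cW)>c_0/2\}\big].
\]
By \eqref{well}, $\nu(Y_R(0))\lesssim Rr^{1/2}\Sigma$. This implies \eqref{B} with $\delta=R^{-2}$.

So $R$ is good as soon as $r$ exceeds a threshold $r_2$, and $r_2$ does not depend on $\beta$. Take $\beta$ so large that all scales in $[\rho_0,r_2^{8d}]$ are good. By induction, every scale $R\geq\rho_0$ is good.

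\medskip\noindent{\bf Step 4} (Spectral gap).
Use \eqref{couple} with $g=1$, $\mu=\mu^a$, and $\mu'$ any translate of $\mu^a$. Fix $t$ and let $r\to\infty$. By \eqref{conc}, $\PP(\mathcal A^c)\to0$, so $\limsup_r\E|m_t(y)-m'_t(y)|\leq Ce^{-t/2}$. For $h$ supported in $\La$,
\[
\langle\xi_t-\xi'_t,h\rangle=e^{-t}\langle\xi_0-\xi'_0,h\rangle+\int_0^te^{s-t}\langle m_s-m'_s,K*h\rangle\,ds .
\]
Hence $\limsup_r\E|f(\xi_t)-f(\xi'_t)|\leq C_fe^{-t/2}$ for every test function $f$. Both copies are stationary, so $\mu'=\mu^a$. This is translation invariance. The phases are distinct by Proposition \ref{phases}.

Since the initial states are independent and $f$ is bounded, we also get $\limsup_r\Var(P_tf)\leq C_fe^{-t/2}$. Let $\varsigma_r$ be the spectral measure of $f-\mu^a(f)$ for the nonnegative operator associated with $\cE_\La$. Its mass is $\Var(f)$, and its first moment is at most $\cE(f)$. For $\kappa<\frac14$ and every $t\geq1$,
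\[
\limsup_r\varsigma_r([0,\kappa])\leq C_fe^{(2\kappa-1/2)t}.
\]
The left side therefore vanishes. Thus $\cE(f)\geq\kappa\Var(f)$, and we let $\kappa\uparrow\frac14$.
\end{proof}

\section{Ising spins}\label{lattice}

For $\si\in\{-1,+1\}^{\Z^d}$, let $\si^x$ be obtained by flipping the spin at $x$, and put $\nabla_xf(\si)=f(\si^x)-f(\si)$. We write $\tau_x$ for the shift.

\begin{theorem}\label{ising}
For every $d\geq5$ there is a formal Hamiltonian
\[
\sum_{x\in\Z^d}\sum_{k\geq0}\Phi_k(\tau_x\si),
\]
where $\Phi_k$ is even, depends only on the spins in $[-k,k]^d$, and satisfies $\|\Phi_k\|_\infty\leq Ce^{-ck}$, with the following property. It has two translation-invariant Gibbs measures $\PP^\pm$, with opposite nonzero magnetizations, such that
\[
\Var_{\PP^\pm}(f)\leq C\sum_{x\in\Z^d}\int(\nabla_xf)^2\,d\PP^\pm
\]
for all local $f$. In particular, the heat-bath Glauber dynamics has a spectral gap in both $L^2(\PP^+)$ and $L^2(\PP^-)$.
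\end{theorem}

\begin{proof}
Take $q=2$, so that the wells are $\pm1$. Fix $\beta$ as in Theorem \ref{main}, and call the two phases $\mu^\pm$. Identify $\Z^d$ with the grid $L^{-1}\Z^d$, where $L$ is a large integer, and let $Q_x=x+[0,L^{-1})^d$. Put
\[
A_0=2\cosh^2(2)\sup U'',\qquad b=(A_0\beta L^{-d})^{1/2}\leq1 .
\]
Given $\xi$, draw independent spins with probabilities
\[
\frac{\exp(b\si_x\phi(x))}{2\cosh(b\phi(x))} .
\]
Let $\PP^\pm$ be the law of $\si$ when $\xi$ has law $\mu^\pm$. These measures are translation invariant and are exchanged by the global flip. By \eqref{ibp}, $\mu^+(\phi(0))=\mu^+(m(0))\geq\frac12$. Hence $\PP^+(\si_0)=b\,\mu^+(\phi(0))+O(b^3)>0$ for large $L$.

\medskip\noindent{\bf Step 1} (Poincar\'e inequality).
For local $f$, the function $F(\xi)=\E(f|\xi)$ is a test function. Its gradient is $DF=\sum_xa_xK(x-\cdot)$ with $|a_x|\leq b\,\E(|\nabla_xf|\,|\,\xi)$. So $\|DF\|_2^2\leq CL^d\sum_xa_x^2$. The Efron--Stein inequality and Theorem \ref{main} give
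\[
\Var(f)=\E\Var(f|\xi)+\Var(F)\leq(\tfrac14+CA_0)\sum_x\E(\nabla_xf)^2 .
\]
It remains to show that $\PP^\pm$ are Gibbs for a common potential.

\medskip\noindent{\bf Step 2} (Mixing of the field given the spins).
Consider the measures $\varrho\propto\exp(-\beta\sum_x\Psi_x)P$, where
\[
\Psi_x=t_x\Big[\beta^{-1}\log\cosh(b\phi(x))-\int_{Q_x}U(\phi)\Big]-h_x\int_{Q_x}\phi-\beta^{-1}b\,s_x\phi(x).
\]
The parameters satisfy $t_x\in[0,1]$ and $h_x,s_x\in[-1,1]$, and only finitely many are nonzero. We show that covariances under $\varrho$ decay exponentially, uniformly in the parameters.

The function $D\sum_x\Psi_x$ is bounded pointwise by $C/b$. So \eqref{mom} holds for $\varrho$ with an extra factor $b^{-2}$. Call $x$ \emph{rough} if $\sup_{Q_x}|\nabla\phi|>L/(b\sqrt d)$. Apply \eqref{mom} to the derivatives of $\phi$ and use Sobolev's inequality on a unit ball. This gives
\begin{equation}\label{rough}
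\varrho(g^2\1\{x\text{ rough}\})\leq CL^{-2}\varrho\big(g^2+\beta^{-1}\|Dg\|_2^2\big).
\end{equation}

The second derivative of $\Psi_x$ in a direction $v\in L^2$ is
\[
t_x\Big[\frac{A_0L^{-d}}{\cosh^2(b\phi(x))}(K*v)(x)^2-\int_{Q_x}U''(\phi)(K*v)^2\Big].
\]
If $x$ is not rough and $U''(\phi)\neq0$ somewhere in $Q_x$, then $|b\phi(x)|\leq2$. Also $\sum_x\int_{Q_x}|K*v-(K*v)(x)|^2\leq CL^{-2}\|v\|_2^2$. By the choice of $A_0$, the operator $\mathcal H=I+D^2\sum_x\Psi_x$ satisfies
\[
\langle v,\mathcal Hv\rangle\geq(1-CL^{-2})\|v\|_2^2-C\sum_{x\text{ rough}}\int_{Q_x}(K*v)^2 .
\]
Now let $v$ depend on $\xi$, and apply \eqref{rough} to $g=(K*v)(y)$ for each $y$. For a fixed large $L$ we obtain
\[
\varrho\big(\beta^{-1}\|Dv\|_{HS}^2+\langle v,\mathcal Hv\rangle\big)\geq\tfrac12\varrho(\|v\|_2^2).
\]

Let $\mathcal L$ be the self-adjoint operator of the form on the left. The Helffer--Sj\"ostrand formula \cite{HS} states that
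\[
\Cov_\varrho(f,f')=\beta^{-1}\varrho\big(\langle Df,\mathcal L^{-1}Df'\rangle\big).
\]
The operator $\mathcal H-I$ has a uniformly bounded kernel of range $2\ell$. Multiplication by a function of position commutes with the other part of $\mathcal L$. So conjugation by $e^{c|\cdot-x|}$ changes $\mathcal L$ by at most $\frac14$ in norm, if $c$ is small. It follows that
\begin{equation}\label{post}
|\Cov_\varrho(f,f')|\leq Ce^{-c|x-y|}
\end{equation}
whenever $Df,Df'$ have bounded norm and are supported within $2\ell$ of $x$ and $y$ respectively.

\medskip\noindent{\bf Step 3} (The potential).
Let $\mathcal Z(t,h,s)$ be the normalizing constant of $\varrho$. Let $\PP^\pm_\La$ be the law of the spins in $\La$ when $\xi$ has law $\mu^\pm_\La$. Then
\[
\PP^\pm_\La(\si)\ \propto\ \mathcal Z(\1_\La,\pm\1_{\La'\setminus\La},\si\1_\La)
\]
for a sufficiently large cube $\La'$. The mixed derivative of $\log\mathcal Z$ in $s_x$ and any parameter at $y$ is a covariance of the form \eqref{post}. Hence
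\[
\log\mathcal Z|_{s_x=1}-\log\mathcal Z|_{s_x=-1}
\]
changes by at most $Ce^{-c|x-y|}$ when the parameters at $y$ change.

Consequently the conditional log-odds of $\si_x$ under $\PP^\pm_\La$ converge uniformly in $\si$ as $\La\uparrow\R^d$. The limit has the form $\vartheta(\tau_x\si)$ and is the same for both signs. The function $\vartheta$ is odd and bounded, and its dependence on $\si_y$ decays exponentially in $|y|$. Since $\PP^\pm_\La\to\PP^\pm$, it gives the conditional log-odds of both limit measures.

Let $\si^<$ agree with $\si$ on the lexicographic past of the origin and equal $-1$ elsewhere. Put $u(\si)=-\1\{\si_0=1\}\vartheta(\si^<)$. If $\si$ has finitely many plus spins, inserting them in order shows that
\[
\sum_xu(\tau_x\si)=-\lim_\La\log\frac{\PP^+_\La(\si)}{\PP^+_\La(\text{all minus})}.
\]
So the formal Hamiltonian $\sum_xu\circ\tau_x$ has log-odds $\vartheta$ on a dense set, and everywhere by continuity.

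Let $u_k(\si)$ be the value of $u$ after setting the spins outside $[-k,k]^d$ to $-1$, and let $u_{-1}=0$. Define $\Phi_k$ as the even part of $u_k-u_{k-1}$. Then $\|\Phi_k\|_\infty\leq Ce^{-ck}$. Taking even parts does not change the log-odds, because $\vartheta$ is odd. Strictly positive single-site kernels determine a specification, so $\PP^\pm$ are Gibbs for $\Phi$.

Finally, the heat-bath rates are bounded below and have summable variations. Local functions therefore form a core for the generator \cite{Li}, and Step 1 gives the spectral gap.
\end{proof}

\begin{remark}
If a translation-invariant Gibbs measure for a uniformly summable, translation-invariant potential satisfies a Gaussian concentration bound, then it is the only translation-invariant Gibbs measure \cite{CMRU}. So $\PP^\pm$ satisfy no such bound. By Herbst's argument they satisfy no log-Sobolev inequality either.
\end{remark}

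\end{document}
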